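\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Oracle Property for the Penalized
Density Power Divergence Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sparsity and asymptotic
normality of the penalized minimum density power divergence estimator of
\citet{MG}. One first-order inequality shows that a minimizer equals an
explicit sparse vector, so the rate of convergence, the sparsity and the limit
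law are obtained together. No preliminary rate, oracle estimator or
subgradient is needed. The theorem is not true exactly as it was printed: a
condition on the regularization parameter is missing, and the bias term is
incorrect. We prove the corrected statement for a local minimizer and, under
two further conditions on the penalty, for the global minimizer.
Counterexamples show that none of the added conditions can be dropped.
\end{abstract}

\noindent\textbf{MSC2010 subject classifications}: 62J07, 62F35, 62F12.

\noindent\textbf{Keywords}: Density Power Divergence, Oracle Property,
Penalized Regression.

\section{Introduction}

We revisit the large sample theory of a robust method of variable selection.
Penalties such as the SCAD \citep{FL} and the MCP \citep{Zhang} remove
irrelevant predictors from a regression model, while the density power
divergence (DPD) of \citet{BHHJ} limits the effect of outliers. \citet{MG}
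combine the two in a penalized minimum DPD estimator (MDPDE). Their main
result, Theorem~1, is an oracle property. It says that the null coefficients
are estimated as exact zeros, and that the estimators of the other
coefficients and of the error variance are asymptotically normal and
independent. Their robust $C_p$ statistic and robust AIC rest on this result.

Two routes to such theorems are common. \citet{FL} first find a
$\sqrt n$-consistent local minimizer by expanding the loss on a sphere. A
second expansion, which uses this rate, gives sparsity, and a third gives
normality. \citet{FP} and \citet{LPZ} extend this scheme to a growing number
of parameters. \citet{MG} carry out the third step, refer to \citet{LPZ} for
sparsity, and assume the seven regularity conditions of \citet{GB}. The other
route constructs an oracle estimator on the true support, bounds its error,
and verifies that it solves the full problem. It is taken by \citet{FLv} and,
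for the DPD, by \citet{GM}. A further argument then excludes other solutions,
as in the primal-dual witness method of \citet{LW17}. Recently, \citet{GoM}
obtained an oracle property for a different estimator, which penalizes a
quadratic approximation of the DPD around a preliminary $\sqrt n$-consistent
fit.

In this paper the successive stages are replaced by one inequality. Given a
minimizer, we use its own averaged Hessian to write down the value it would
have if it were sparse. The loss cannot decrease in the direction of that
value, and this forces the minimizer to equal it. The ingredients have a
history. First-order conditions are tested against the true parameter or an
oracle estimator in \citet{ZZ}, \citet{LW15} and \citet{FZ}. The averaged
Hessian formula is used by \citet[Theorem~2]{LW17}, after the support has been
recovered. Our step is to take that formula as the test point before anything
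is known about the support or the rate. The only probabilistic tools in the
resulting proof of Theorem~\ref{thm:main} are Chebyshev's inequality,
Lyapunov's central limit theorem and Slutsky's lemma.

The statement printed in \citet{MG} is false, so we cannot prove it word for
word. It omits the usual condition $\lambda_n\to0$,
$\sqrt n\lambda_n\to\infty$, and its bias vector needs correction. Moreover,
even with that condition, its hypotheses say too little about the penalty to
control a global minimizer. We therefore prove all four conclusions for a
local minimizer, which is the sense of the oracle property in \citet{FL}. We
then prove them for the global minimizer under two more conditions, both of
which the SCAD and the MCP satisfy.

Section~\ref{sec:model} defines the estimator, and Section~\ref{sec:lemma}
states the inequality's consequence as a deterministic lemma. The limit
theorems are in Section~\ref{sec:asymp}. Section~\ref{sec:cond} shows why the
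corrections are needed, and Section~\ref{sec:conc} concludes. All proofs are
in the supplementary materials.

\section{Robust Penalized Regression}\label{sec:model}

Let $p$ be fixed, and consider the model
\begin{equation}\label{model}
y_i=x_i^T\beta_g+\epsilon_i,\qquad
\epsilon_i\overset{iid}{\sim}N(0,\sigma_g^2),\qquad i=1,\dots,n.
\end{equation}
The vectors $x_i=(1,x_{i1},\dots,x_{ip})^T$ are non-random and may depend on
$n$. They form the rows of the design matrix $X$. We write
$\theta=(\beta_0,\dots,\beta_p,\sigma^2)^T$ for the parameter, $\theta_g$ for
its true value, and $f_i$ for the $N(x_i^T\beta,\sigma^2)$ density. Outside an
integral, $f_i$ is evaluated at $y_i$. For a fixed $\alpha>0$, let
\[
V_i(\theta)=\int f_i^{1+\alpha}\,dy-\frac{1+\alpha}{\alpha}f_i^\alpha
=\frac{1}{(2\pi)^{\alpha/2}\sigma^\alpha\sqrt{1+\alpha}}
-\frac{1+\alpha}{\alpha}f_i^\alpha ,
\]
and for $\alpha=0$ let $V_i(\theta)=-\log f_i$. Up to an additive constant,
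the penalized DPD loss is
\begin{equation}\label{loss}
L_n(\theta)=H_n(\theta)+\sum_{j=1}^pP_n(|\beta_j|),\qquad
H_n(\theta)=\frac1n\sum_{i=1}^nV_i(\theta).
\end{equation}
The penalty $P_n=P_{\lambda_n}$ has regularization parameter $\lambda_n>0$. It
is non-decreasing on $[0,\infty)$ and continuously differentiable on
$(0,\infty)$. By subtracting a constant, we take $P_n(0)=0$.

Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator
norm. For an index set $S$, the symbols $z_S$ and $B_S$ denote a subvector and
a principal submatrix.

\section{Explicit Form of a Minimizer}\label{sec:lemma}

In the application of the next lemma, $h$ is the estimation error and $S$
indexes the true model. The function $F$ is the loss without the penalties on
the null coefficients.

\begin{lemma}\label{lem}
Let $F$ be twice continuously differentiable near the ball
$U=\{h:\|h\|\le r\}$, with all eigenvalues of $\nabla^2F$ in $[\kappa,K]$ on
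$U$, where $\kappa>0$. Put $z=\nabla F(0)$. Let $Q:[0,\infty)\to\R$ be
differentiable on $(0,\infty)$, and suppose that
\begin{equation}\label{hyp}
\|z\|<\kappa r,\qquad
\kappa t+Q'(t)>(1+K/\kappa)\|z\|\quad\text{for all }t>0.
\end{equation}
Let $S$ be a non-empty set of coordinates, and let $h$ be a local minimizer,
relative to $U$, of $G(h)=F(h)+\sum_{j\notin S}Q(|h_j|)$. Then $\|h\|<r$ and
\begin{equation}\label{explicit}
h_j=0\ \ (j\notin S),\qquad h_S=-B_S^{-1}z_S,\qquad
\text{where } B=\int_0^1\nabla^2F(th)\,dt .
\end{equation}
\end{lemma}

The matrix $B$ depends on $h$. This does no harm, because on a shrinking ball
every Hessian of our loss is close to the same non-random matrix.

\section{Asymptotic Distribution of the MDPDE}\label{sec:asymp}

Let $\A_+=\{1\le j\le p:\beta_{gj}\ne0\}$, $\A=\{0\}\cup\A_+$ and
$\bar\A=\{1,\dots,p\}\setminus\A_+$. The intercept is always counted in $\A$,
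since it is not penalized. Let $X_\A$ consist of the columns of $X$ indexed by
$\A$. Let $q_n$ be the vector indexed by $\A$ with $q_{n0}=0$ and
$q_{nj}=P_n'(|\beta_{gj}|)\sgn(\beta_{gj})$ for $j\in\A_+$. For $a\ge0$, put
\[
\xi_a=\frac{1}{(2\pi)^{a/2}\sigma_g^{a+2}(1+a)^{3/2}},\qquad
\eta_a=\frac{2+a^2}{4(2\pi)^{a/2}\sigma_g^{a+4}(1+a)^{5/2}} .
\]
We use the following conditions.
\begin{itemize}
\item[(C0)] For large $n$, the eigenvalues of $\Sigma_n=X^TX/n$ lie between
two positive constants. Also, $X_\A^TX_\A/n\to\Sigma_\A$.
\item[(C1)] $P_n'(|\beta_{gj}|)=O(n^{-1/2})$ for $j\in\A_+$.
\item[(C2)] $P_n''(|\beta_{gj}|)\to0$ for $j\in\A_+$.
\item[(C3)] $\liminf_{n\to\infty}\liminf_{t\to0+}P_n'(t)/\lambda_n>0$.
\item[(C4)] For some constants $C$ and $D$, the function $P_n''$ is
$D$-Lipschitz on $(C\lambda_n,\infty)$.
\item[(C5)] $\max_ix_i^T(X^TX)^{-1}x_i=O(1/n)$.
\item[(C6)] $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.
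\end{itemize}
Conditions (C1)--(C5) are those of \citet{MG}, and (C0) is part of their
setting. Its upper bound follows from their standardization of the design. Its
lower bound is the non-degeneracy of the expected Hessian, which is all that
we keep of conditions (A1)--(A7) of \citet{GB}. The added condition is (C6),
the tuning condition of \citet{FL}.

\begin{theorem}\label{thm:main}
Let $\alpha\ge0$, and suppose that model (\ref{model}) and (C0)--(C6) hold.
There is an estimator $\hat\theta=(\hat\beta^T,\hat\sigma^2)^T$ which is a
local minimizer of $L_n$ with probability tending to one, and which satisfies
the following.
\begin{enumerate}
\item Sparsity: $\Pr(\hat\beta_{\bar\A}=0)\to1$.
\item Normality of $\hat\beta_\A$:
\[
\sqrt n(\hat\beta-\beta_g)_\A-b_n\overset{d}{\to}
N\Big(0,\frac{\xi_{2\alpha}}{\xi_\alpha^2}\Sigma_\A^{-1}\Big),\qquad
b_n=-\frac{\sqrt n\,\Sigma_\A^{-1}q_n}{(1+\alpha)\xi_\alpha}.
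\]
\item Normality of $\hat\sigma^2$:
\[
\sqrt n(\hat\sigma^2-\sigma_g^2)\overset{d}{\to}
N\Big(0,\frac{\eta_{2\alpha}-\alpha^2\xi_\alpha^2/4}{\eta_\alpha^2}\Big).
\]
\item Independence: the convergence in parts 2 and 3 is joint, and the two
limits are independent.
\end{enumerate}
\end{theorem}

Both variances agree with those of \citet{MG}. The bias $b_n$ is bounded by
(C1). If it converges, its limit is the mean of the limit law of
$\sqrt n(\hat\beta-\beta_g)_\A$.

Condition (C3) controls the penalty only on an interval that may shrink
arbitrarily fast, and none of the conditions bounds its height. To treat every
minimizer, we need two more.
\begin{itemize}
\item[(C7)] $\sqrt n\,\inf_{t>0}\{t+P_n'(t)\}\to\infty$.
\item[(C8)] $P_n(|\beta_{gj}|)\to0$ for $j\in\A_+$.
\end{itemize}
The infimum in (C7) is the threshold level of the penalty in \citet{FL}.

\begin{theorem}\label{thm:global}
Under the assumptions of Theorem~\ref{thm:main} and (C7), every consistent
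sequence of local minimizers of $L_n$ has properties 1--4. If (C8) also holds,
then $L_n$ attains its minimum over $\R^{p+1}\times(0,\infty)$ with
probability tending to one, and every sequence of global minimizers has
properties 1--4.
\end{theorem}

The SCAD and the MCP satisfy $t+P_n'(t)\ge\lambda_n$. Beyond a fixed multiple
of $\lambda_n$, they are equal to a constant of order $\lambda_n^2$. For these
penalties, therefore, (C6) implies all the other conditions on $P_n$, and
$b_n=0$ for large $n$.

\begin{remark}\label{rem}
The proof also covers a misspecified model. Let the $y_i$ be independent with
arbitrary distributions. Suppose that $\theta_g$ minimizes $EH_n$ for each
$n$, and that the eigenvalues of $J_n=E\nabla^2H_n(\theta_g)$ are bounded away
from zero. If $\alpha=0$, suppose also that
$n^{-1}\sum_iE(y_i-x_i^T\beta_g)^4$ is bounded. Under (C0)--(C6), the
existence and sparsity statements of Theorem~\ref{thm:main} remain true, as
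does the linear representation (\ref{linear}) below. The closed-form variances
and the independence are specific to normal errors. For example, with
$\alpha=0$, centered predictors and i.i.d.\ errors, the asymptotic variance of
$\hat\sigma^2$ is $E\epsilon_1^4-\sigma_g^4$, and its asymptotic covariance
with $\hat\beta_0$ is $E\epsilon_1^3$.
\end{remark}

\section{Role of the Added Conditions}\label{sec:cond}

Consider model (\ref{model}) with one bounded, standardized predictor, so that
$\Sigma_n$ is the identity matrix. Conditions (C0) and (C5) hold, and so do
(A1)--(A7), as shown for normal linear regression by \citet{GB}. The
corrections are needed already in this setting.

\begin{proposition}\label{prop}
In this setting, the following hold for every $\alpha\ge0$.
\begin{enumerate}
\item Theorem~\ref{thm:main} is false if either half of (C6) is dropped.
\item The statement of Theorem~\ref{thm:global} on global minimizers is false
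if either (C7) or (C8) is dropped.
\item Under (C0)--(C8), the bias $b_n$ can have a non-zero limit.
\end{enumerate}
\end{proposition}

The bias printed in \citet{MG} is a fixed matrix times the limit of the
penalty derivatives, without the factor $\sqrt n$. It is always zero under
(C1), so part 3 shows that it must be replaced. The vector $b_n$ has the same
form as the bias in \citet[Theorem~2]{FL}. One example in part 1 is the LASSO
with $\lambda_n=n^{-1/2}$, whose failure to select consistently is well known
for least squares \citep{KF,Zou}. Note also that the LASSO cannot satisfy both
(C1) and (C6) when some slope is non-zero.

\section{Conclusion}\label{sec:conc}

Once its statement is corrected, the oracle property of the penalized MDPDE
follows from one deterministic inequality and the first four moments of a
normal distribution. The same inequality gives the existence of a sparse local
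minimizer and, under (C7), identifies every consistent one. Lemma~\ref{lem}
uses nothing special about the DPD, so it applies equally to other smooth
losses in fixed dimension.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\subsection*{Proof of Lemma \ref{lem}}

Define $v$ by $v_S=-B_S^{-1}z_S$ and $v_j=0$ for $j\notin S$, and put
$w=z+Bv$. The eigenvalues of $B$ and $B_S$ lie in $[\kappa,K]$, and
$\nabla F(h)=z+Bh$. Hence
\[
\|v\|\le\|z\|/\kappa<r,\quad w_S=0,\quad \|w\|\le(1+K/\kappa)\|z\|,\quad
\nabla F(h)=w+B(h-v).
\]
For $0\le t\le1$, the point $h+t(v-h)$ lies in $U$, and its coordinates
outside $S$ are $(1-t)h_j$. So $G$ has a right derivative along this segment
at $t=0$, and this derivative is non-negative. With sums taken over those
$j\notin S$ for which $h_j\ne0$, we get
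\begin{align*}
0&\ge(h-v)^T\{w+B(h-v)\}+\sum_j|h_j|\,Q'(|h_j|)\\
&\ge\kappa\|h_S-v_S\|^2+\sum_j|h_j|\big\{\kappa|h_j|+Q'(|h_j|)-\|w\|\big\}.
\end{align*}
By (\ref{hyp}), every term of the last sum is positive. The sum is therefore
empty, and $h=v$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Moments.} Let $u_i=\nabla\log f_i$. For every $\alpha\ge0$,
\[
\nabla V_i=-(1+\alpha)\Big\{u_if_i^\alpha-\int u_if_i^{1+\alpha}\,dy\Big\}.
\]
Thus $\int(\nabla V_i)f_i\,dy=0$ for all $\theta$. Differentiating this
identity at $\theta_g$ gives
$E\nabla^2V_i=-E(\nabla V_i\,u_i^T)=(1+\alpha)\int u_iu_i^Tf_i^{1+\alpha}dy$.
At $\theta_g$ we have
$u_i=\big(\epsilon_ix_i^T/\sigma_g^2,\
(\epsilon_i^2-\sigma_g^2)/(2\sigma_g^4)\big)^T$.
As a function of $\epsilon_i$, the power $f_i^{1+a}$ is
$(1+a)\sigma_g^2\xi_a$ times the $N(0,\sigma_g^2/(1+a))$ density. The first
four moments of this density give
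\[
\int u_if_i^{1+a}dy=(0,\dots,0,-a\xi_a/2)^T,\qquad
\int u_iu_i^Tf_i^{1+a}dy=\diag(\xi_ax_ix_i^T,\ \eta_a).
\]
Taking $a=\alpha$ and $a=2\alpha$, we find that $\nabla H_n(\theta_g)$ has
mean zero, and that
\begin{equation}\label{moments}
\begin{split}
J_n:=E\nabla^2H_n(\theta_g)&=(1+\alpha)\diag(\xi_\alpha\Sigma_n,\ \eta_\alpha),\\
n\operatorname{Cov}\{\nabla H_n(\theta_g)\}
&=(1+\alpha)^2\diag(\xi_{2\alpha}\Sigma_n,\
\eta_{2\alpha}-\alpha^2\xi_\alpha^2/4).
\end{split}
\end{equation}

By (C0) and (C5),
$\|x_i\|^2\le\|X^TX\|\,x_i^T(X^TX)^{-1}x_i$ is bounded uniformly in $i$ and
$n$. Consider the derivatives of $V_i$ of orders one to three on a small fixed
ball around $\theta_g$, and put $e_i=y_i-x_i^T\beta$. For $\alpha>0$ they are
uniformly bounded, since $e_i$ enters only through polynomials multiplied by
$\exp\{-\alpha e_i^2/(2\sigma^2)\}$. For $\alpha=0$ they are polynomials of
degree at most two in $e_i$, with bounded coefficients. In both cases they are
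at most a constant times $1+\epsilon_i^2$. In particular, $\nabla^2H_n$ has an
$O_p(1)$ Lipschitz constant on this ball. Together with Chebyshev's inequality
at $\theta_g$, this gives, for any $r_n\to0$,
\begin{equation}\label{local}
\nabla H_n(\theta_g)=O_p(n^{-1/2}),\qquad
\sup_{\|h\|\le r_n}\|\nabla^2H_n(\theta_g+h)-J_n\|=o_p(1).
\end{equation}

\emph{Application of the lemma.} Let $S$ consist of $\A$ and the index of
$\sigma^2$. Put
\[
F(h)=H_n(\theta_g+h)+\sum_{j\in\A_+}P_n(|\beta_{gj}+h_j|),
\]
so that $L_n(\theta_g+h)=F(h)+\sum_{j\notin S}P_n(|h_j|)$. Let $U$ be the ball
of radius $r_n$, where $r_n\to0$ and $\sqrt n\,r_n\to\infty$. By (C1),
$z=\nabla F(0)=O_p(n^{-1/2})$. Since $\lambda_n\to0$, conditions (C2) and (C4)
show that the penalty terms contribute at most $o(1)+Dr_n$ to $\nabla^2F$ on
$U$. Hence $\sup_U\|\nabla^2F-J_n\|=o_p(1)$. By (C0) and (\ref{moments}),
there are constants $\kappa\in(0,1]$ and $K$ for which the Hessian condition
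of Lemma~\ref{lem} holds with probability tending to one.

By (C3), there is $c>0$ such that, for each large $n$, we have
$P_n(t)\ge c\lambda_nt$ on some interval $[0,\delta_n)$ with $\delta_n>0$.
Take $Q(t)=c\lambda_nt$. Since $\sqrt n\,r_n$ and $\sqrt n\lambda_n$ tend to
infinity, all the hypotheses of the lemma hold on an event whose probability
tends to one. On this event, let $h$ be the minimizer of the continuous,
strictly convex function $G$ over $U$. Off this event, let $h=0$. Put
$\hat\theta=\theta_g+h$.

On the event, the lemma shows that $h$ is interior to $U$ and vanishes outside
$S$. Therefore, for all $k$ near $h$,
\[
L_n(\theta_g+k)\ge G(k)\ge G(h)=L_n(\theta_g+h).
\]
So $\hat\theta$ is a local minimizer of $L_n$, and part 1 holds. Also
$B=J_n+o_p(1)$, so (\ref{explicit}) becomes
\begin{equation}\label{linear}
\sqrt n(\hat\theta-\theta_g)_S
=-(J_n)_S^{-1}\Big\{\sqrt n\,\nabla H_n(\theta_g)_S
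+\sqrt n\begin{pmatrix}q_n\\0\end{pmatrix}\Big\}+o_p(1).
\end{equation}
The vectors $\nabla V_i(\theta_g)$ are independent and centered, with
uniformly bounded third moments. Lyapunov's theorem therefore applies to
$\sqrt n\,\nabla H_n(\theta_g)_S$. Substituting the block diagonal matrices
(\ref{moments}) into (\ref{linear}) gives parts 2--4. \qed

\subsection*{Proof of Remark \ref{rem}}

The bounds on the derivatives of $V_i$ do not use normality. They allow
differentiation under the expectation, so $E\nabla H_n(\theta_g)=0$. With the
moment condition when $\alpha=0$, they also give (\ref{local}) and
$J_n=O(1)$. The lower bound on the eigenvalues of $J_n$ is assumed. The
argument from (\ref{local}) to (\ref{linear}) uses nothing else about the
distribution of the data. \qed

\subsection*{Proof of Theorem \ref{thm:global}}

Let $\hat\theta$ be a consistent sequence of local minimizers. Choose
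$r_n\to0$ so slowly that $\sqrt n\,r_n\to\infty$ and
$\Pr(\|\hat\theta-\theta_g\|\le r_n)\to1$. Apply Lemma~\ref{lem} as above, now
with $Q=P_n$ and $h=\hat\theta-\theta_g$. Since
$\kappa t+P_n'(t)\ge\kappa\{t+P_n'(t)\}$, condition (C7) gives (\ref{hyp})
with probability tending to one. Sparsity and (\ref{linear}) follow, and the
first statement is proved.

For the second statement, let
$\Theta_n=\{\theta:L_n(\theta)\le L_n(\theta_g)\}$. It is enough to show that
$\sup_{\Theta_n}\|\theta-\theta_g\|=o_p(1)$. Indeed, $L_n$ is lower
semicontinuous, so it then attains its minimum with probability tending to
one, and the first statement applies to any minimizer. By (C8) and $P_n\ge0$,
\begin{equation}\label{level}
H_n(\theta)\le H_n(\theta_g)+o(1)\qquad(\theta\in\Theta_n).
\end{equation}
Here and below, remainder terms are uniform over $\Theta_n$.

\emph{The case $\alpha=0$.} The ordinary maximum likelihood estimator
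$\tilde\theta$ is consistent by (C0), and
\[
2\{H_n(\theta)-H_n(\tilde\theta)\}
=\Big(\frac{\tilde\sigma^2}{\sigma^2}-1
-\log\frac{\tilde\sigma^2}{\sigma^2}\Big)
+\frac{(\beta-\tilde\beta)^T\Sigma_n(\beta-\tilde\beta)}{\sigma^2}.
\]
This is $o_p(1)$ at $\theta_g$, and hence on $\Theta_n$ by (\ref{level}). Both
terms on the right are non-negative, so $\sigma^2=\tilde\sigma^2+o_p(1)$ and
then $\beta=\tilde\beta+o_p(1)$.

\emph{The case $\alpha>0$.} Now $H_n(\theta)$ is a positive constant times
$\sigma^{-\alpha}\{\gamma-W_n(\theta)\}$, where
\[
\gamma=\frac{\alpha}{(1+\alpha)^{3/2}},\qquad
W_n(\theta)=\frac1n\sum_{i=1}^n
\exp\Big\{-\frac{\alpha(y_i-x_i^T\beta)^2}{2\sigma^2}\Big\}.
\]
We use the uniform law of large numbers of \citet{VC}; see \citet{Pollard} for
non-identical distributions. It states that, for independent $Z_1,\dots,Z_n$
and a countable class $\mathcal C$ of measurable sets of finite VC dimension,
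\[
E\sup_{\Gamma\in\mathcal C}\Big|\frac1n\sum_{i=1}^n
\{1_\Gamma(Z_i)-\Pr(Z_i\in\Gamma)\}\Big|\to0,
\]
uniformly over the distributions of the $Z_i$. The slabs
$\{(x,y):|y-x^T\beta|<t\}$ are intersections of two half-spaces, so they have
finite VC dimension. Moreover, $W_n(\theta)$ is a probability mixture, over
$t$, of their empirical frequencies. By continuity in $\beta$ and left
continuity in $t$, rational $\beta$ and $t$ suffice. Thus
$\Delta_n=\sup_\theta|W_n(\theta)-EW_n(\theta)|=o_p(1)$.

Put $s^2=\sigma^2+\alpha\sigma_g^2$ and $m_i=x_i^T(\beta-\beta_g)$. A Gaussian
integral gives
\[
EW_n(\theta)=\frac\sigma s(1-R_n),\qquad
R_n=\frac1n\sum_{i=1}^n\big\{1-e^{-\alpha m_i^2/(2s^2)}\big\}\ge0.
\]
With $\varphi(\sigma)=\sigma^{-\alpha}(\gamma-\sigma/s)$, inequality
(\ref{level}) yields
\begin{equation}\label{sep}
\varphi(\sigma)+\frac{\sigma^{1-\alpha}}{s}R_n
\le\varphi(\sigma_g)+\sigma^{-\alpha}\Delta_n+o_p(1).
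\end{equation}
Here $\varphi(\sigma_g)=-\sigma_g^{-\alpha}(1+\alpha)^{-3/2}<0$. So, with
probability tending to one, (\ref{sep}) forces
$\sigma/s>\gamma-\Delta_n>\gamma/2$ on $\Theta_n$. Then $\sigma$ is bounded
away from zero, and $\sigma^{-\alpha}\Delta_n=o_p(1)$.

The difference $\varphi(\sigma)-\varphi(\sigma_g)$ is a positive multiple of
the DPD
$\int\{f^{1+\alpha}-(1+1/\alpha)f^\alpha g+g^{1+\alpha}/\alpha\}$ between the
densities $f$ of $N(0,\sigma^2)$ and $g$ of $N(0,\sigma_g^2)$. By Young's
inequality, it is positive for $\sigma\ne\sigma_g$. It is also continuous, and
it tends to $-\varphi(\sigma_g)>0$ as $\sigma\to\infty$. Hence (\ref{sep})
gives $\sigma=\sigma_g+o_p(1)$, and then $R_n=o_p(1)$.

Finally, let $\rho=\|\beta-\beta_g\|$. Choose constants $M$ and $\mu>0$ such
that $\|x_i\|\le M$ and the eigenvalues of $\Sigma_n$ are at least $\mu$. Then
$m_i^2\le M^2\rho^2$ and $n^{-1}\sum_im_i^2\ge\mu\rho^2$. The concave function
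$t\mapsto1-e^{-\alpha t/(2s^2)}$ lies above its chord on $[0,M^2\rho^2]$, so
\[
R_n\ge\frac{\mu}{M^2}\big\{1-e^{-\alpha M^2\rho^2/(2s^2)}\big\}.
\]
Therefore $\rho=o_p(1)$. \qed

\subsection*{Proof of Proposition \ref{prop}}

Each of the first four examples satisfies all the conditions of the relevant
theorem except the one named. In each, we suppose that $\hat\theta$ has
properties 1--3, so that $\hat\theta-\theta_g=O_p(n^{-1/2})$. We show that it
cannot be a minimizer of the required kind with probability tending to one.

Put $T_n=\sqrt n\,\partial H_n(\hat\theta)/\partial\beta_1$. Relations
(\ref{moments}) and (\ref{local}) do not involve the penalty, and they give
$T_n=O_p(1)$. If $\beta_{g1}=0$, then sparsity and the diagonal form of $J_n$
give
\[
T_n=\sqrt n\,\partial H_n(\theta_g)/\partial\beta_1+o_p(1)
\overset{d}{\to}N\big(0,(1+\alpha)^2\xi_{2\alpha}\big).
\]

\emph{Without $\sqrt n\lambda_n\to\infty$.} Take $\beta_g=(1,0)^T$,
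$\lambda_n=n^{-1/2}$ and $P_n(t)=\lambda_nt$. A local minimizer with
$\hat\beta_1=0$ must satisfy $|T_n|\le1$. The probability of this event tends
to a limit smaller than one.

\emph{Without $\lambda_n\to0$.} Take $\beta_g=(1,1)^T$, $\lambda_n=2$ and
$P_n'(t)=\min\{1,n^2(t-1)^2\}$. Local minimality gives
$P_n'(\hat\beta_1)=-T_n/\sqrt n=o_p(1)$. Then $|\hat\beta_1-1|<1/n$ with
probability tending to one, which contradicts property 2.

In the remaining examples, $\lambda_n=n^{-1/4}$.

\emph{Without (C7).} Take $\beta_g=(1,0)^T$ and $P_n'(t)=(\lambda_n-nt)_+$, so
that $nP_n\le\lambda_n^2/2\to0$. Moving $\hat\beta_1$ from $0$ to
$-\sgn(T_n)/\sqrt n$ changes $nL_n$ by
$-|T_n|+(1+\alpha)\xi_\alpha/2+o_p(1)$. This is negative with a probability
that has a positive limit.

\emph{Without (C8).} Take $\beta_g=(1,1)^T$ and $P_n'(t)=n(\lambda_n-t)_+$.
Then $L_n(\hat\theta)=\sqrt n/2+O_p(1)$, whereas $L_n=O_p(1)$ at the point
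$(1,0,\sigma_g^2)^T$.

\emph{A non-zero bias.} Take $\beta_g=(1,1)^T$, and let $P_n(t)$ be the SCAD
penalty plus $t/\sqrt n$. Conditions (C0)--(C8) hold, and
$b_n=\big(0,-1/\{(1+\alpha)\xi_\alpha\}\big)^T$ for all large $n$. \qed

\end{document}
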